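# Query Lower Bounds for Normalizer-Free Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Entropic Optimal Transport (VarEOT) learns the quadratic-cost entropic plan from unpaired samples with an exact, simulation-free objective. The price is a second trainable function, the log-normalizer. For ordinary energy-based models, score matching removes the normalizer and noise-contrastive estimation reduces it to a scalar. We study both improvements for objectives that must handle all smooth potentials and that query the potential at a bounded number of points per term.

On a cube, we prove that every differentiable objective of this kind that has no auxiliary variable, and is always stationary at the true potentials, is *independent of the potential*. In dimension at least two, no finite number of trainable scalars makes an analytic objective exact.

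We also determine the cost of approximate training signals. For potentials with values in $[0,B]$, regularization $\varepsilon\le\min(1/9,B/\log 6)$ and a fixed number of data points per term, exposing a marginal error $\eta$ with a margin polynomial in $\eta$ takes $\Theta(e^{B/\varepsilon}\log(1/\eta))$ queries per term as $\eta\to0$. Truncated rejection sampling attains this bound, while one query suffices with the normalizer. The obstruction comes from the complex zeros of the partition function.

## 1. Introduction

The weak dual objective of Entropic Optimal Transport (EOT) contains an intractable log-partition function. Existing solvers simulate from the model (Mokrov et al., 2024), restrict the potential so that the integral is explicit (Korotin et al., 2024), or learn the normalizer with a second network. The last approach is VarEOT (Dyachenko et al., 2026), whose authors list the dependence on this network among its limitations.

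It is natural to hope that a better loss would not need the second network. The usual objection, that the logarithm of an integral has no direct unbiased estimator, does not settle the matter. It applies equally to energy-based models, where score matching (Hyvärinen, 2005) avoids it by changing the objective. A lower bound must therefore cover all objectives. Our **main contributions** are bounds of this kind, for black-box access to arbitrary smooth potentials.

1. **Rigidity without a normalizer** (§3.1). On a cube, a bounded-query statistic whose mean vanishes at all true potentials has mean zero at every potential.
2. **No finite-dimensional substitute** (§3.2). On a cube of dimension $D\ge2$, no analytic bounded-query objective with finitely many auxiliary parameters always has only the correct plan as its maximizer. Concavity is not assumed.
3. **The optimal query budget** (§3.3). We construct explicit wrong targets that bounded-query statistics with small bias barely detect, also on an unbounded target space. For bounded potentials and polynomial margins, this gives matching upper and lower bounds.

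## 2. Background

We recall the EOT problem in §2.1, define the computational model in §2.2, and place existing solvers in it in §2.3.

### 2.1. Entropic Optimal Transport with the quadratic cost

Let $p_0$ and $p_1$ be probability densities on $X=[-1,1]^D$ and $Y$. Unless stated otherwise, $Y=[-1,1]^D$. In §3.3 we also allow $Y=\mathbb R^D$. The EOT plan $\pi^*$ minimizes
$$\mathbb E_\pi\tfrac12\|x-y\|^2-\varepsilon\,\mathbb E_{p_0}\mathrm{Ent}\big(\pi(\cdot\mid x)\big)$$
over couplings of $p_0$ and $p_1$, where $\mathrm{Ent}$ is the differential entropy.

A *potential* is a smooth function $f$ on $Y$ that is bounded together with each of its derivatives. It defines
$$Z(f,x)=\int_Y\mathcal N(y\mid x,\varepsilon I)e^{f(y)/\varepsilon}dy,\qquad \pi^f(x,y)=p_0(x)\frac{\mathcal N(y\mid x,\varepsilon I)e^{f(y)/\varepsilon}}{Z(f,x)}.$$
Let $p_1^f$ be the second marginal of $\pi^f$. We call the triple $(f,p_0,p_1)$ **matched** if $p_1^f=p_1$. On couplings, the EOT cost equals $\varepsilon\mathrm{KL}(\pi\|\pi^f)$ plus a constant. Hence the triple is matched exactly when $\pi^f=\pi^*$.

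**Variational dual form.** With $f=-\infty$ outside $Y$ and $z\sim\mathcal N(0,I)$, the VarEOT objective is, up to a constant,
$$\mathcal L(f,\xi)=\mathbb E_{p_1}f-\varepsilon\mathbb E_{p_0}\xi-\varepsilon\,\mathbb E_{x\sim p_0,\,z}\,e^{f(x+\sqrt\varepsilon z)/\varepsilon-\xi(x)}.\tag{1}$$
Its optimality gap is at least $\varepsilon\mathrm{KL}(\pi^*\|\pi^f)$ (Dyachenko et al., 2026, Theorem 3.3), so its maximizers recover $\pi^*$.

### 2.2. Computational setup

> A **statistic** of *order* $n\ge1$ and *budget* $K$ is a randomized algorithm with inputs $x_1,\dots,x_n\in X$ and $y_1,\dots,y_n\in Y$. It adaptively queries at most $K$ points of $Y$. Each query returns the value and all derivatives of $f$ at that point. The algorithm then outputs a real number $\ell$.

For each $f$, we require $\mathbb E|\ell|$ to be bounded in the inputs. If $Y=\mathbb R^D$, it may grow exponentially in $\sum_j\|y_j\|$. The *kernel* of the statistic is $g_f=\mathbb E\ell$, viewed as a function of the inputs. Its *mean* on unpaired data is
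$$G(f;p_0,p_1)=\int g_f\;dp_0^{\otimes n}\,dp_1^{\otimes n}.\tag{2}$$

A statistic may be a term of an objective or a coordinate of an update, which need not be a gradient. Averaging over a mini-batch does not change (2), so $n$ and $K$ refer to a single term.

### 2.3. Existing solvers in this setup

**VarEOT.** A term of (1) has order one and budget two, and it also reads the function $\xi$.

**Simulation.** An update computed from a freshly initialized Markov chain of bounded length is a statistic. So is a nested Monte Carlo estimate of the weak dual objective.

**Paired data.** If pairs $(x,y)\sim\pi^*$ were available, no normalizer would be needed. Draw $y'$ from $\mathcal N(x,\varepsilon I)$ conditioned on $Y$. The logistic loss of $(f(y)-f(y'))/\varepsilon$ is then exact with two queries. This is ranking noise-contrastive estimation (Ma & Collins, 2018).

**Summary.** Two queries suffice given either a normalizer or paired data. We study what happens with neither.

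## 3. Limits of Normalizer-Free Training

We treat objectives with no auxiliary variable in §3.1, finitely many auxiliary variables in §3.2, and biased statistics in §3.3. All proofs are in Appendix A.

### 3.1. Rigidity of Unbiased Statistics

**Theorem 3.1 (Rigidity).** *Let $D\ge1$, $\varepsilon>0$ and $X=Y=[-1,1]^D$. If a statistic of any order and budget has mean zero on all matched triples, then it has mean zero on all triples.*

**Corollary 3.2.** *In this setting, let $J$ be the mean of a statistic whose kernel has directional derivatives in $v=e^{f/\varepsilon}$ with respect to the supremum norm. If $f$ is a stationary point of $J(\cdot\,;p_0,p_1)$ for every matched triple, then $J$ does not depend on $f$.*

The idea is easiest to see when $G=\mathbb E_{p_1}b_1-\mathbb E_{p_0}b_0$, where $b_0$ and $b_1$ depend on $f$. Unbiasedness forces $b_0(x)=\mathbb E_{\pi^f}[b_1(y)\mid x]$. This is a meromorphic function of $x$ with denominator $Z(f,x)$. A bounded budget imposes a linear relation between such functions for different potentials, and the relation excludes poles. A Liouville argument then shows that $b_0$ and $b_1$ are equal constants.

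### 3.2. Finite-Dimensional Normalizers

An objective could try to escape Corollary 3.2 by learning some scalars, or by selecting a particular additive constant in $f$. We therefore give the algorithm a further input $\lambda\in\mathbb R^m$.

We call a map on an open subset of a Fréchet space **analytic** if it has two properties. Its iterated directional derivatives of all orders are jointly continuous in the point and the directions, and it is real-analytic on finite-dimensional affine subspaces. An objective is analytic if its kernel, in the supremum norm, is an analytic function of $(e^{f/\varepsilon},\lambda)\in C^\infty(Y)\times\mathbb R^m$. An example is (1) with $\xi$ an unclipped SiLU network with weights $\lambda$.

We say that $J$ *accepts* $f$ on $(p_0,p_1)$ if $(f+c,\lambda)$ is a global maximizer of $J(\cdot,\cdot\,;p_0,p_1)$ for some $c\in\mathbb R$ and $\lambda\in\mathbb R^m$.

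**Theorem 3.3 (Finitely many parameters do not suffice).** *Let $D\ge2$, $\varepsilon>0$ and $X=Y=[-1,1]^D$. Let $J$ be an analytic objective with finite $n$, $K$ and $m$ that accepts the potential of every matched triple. Then there is a matched triple $(f,p_0,p_1)$ with smooth positive densities and the following property. For every $h\in C^\infty(Y)$ and all sufficiently small $|t|$, the objective also accepts*
$$f_t=\varepsilon\log\big(e^{f/\varepsilon}+th\big)$$
*on $(p_0,p_1)$.*

For $t\ne0$ we have $\pi^{f_t}\neq\pi^*$ unless $h$ is a multiple of $e^{f/\varepsilon}$. Thus there are wrong global maximizers in every nontrivial direction. The exactness of (1) depends on $\xi$ ranging over an infinite-dimensional space, and no analytic bounded-query redesign of the loss changes this.

### 3.3. The Optimal Query Budget

Throughout this subsection, $D\ge1$, the target space $Y$ is either $[-1,1]^D$ or $\mathbb R^D$, and
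$$\varepsilon\le\tfrac19,\qquad \kappa=e^{B/\varepsilon}\ge6,\qquad\mathcal F_B=\{f:0\le f\le B\}.$$
Statistics have no auxiliary input. The **bias** of a statistic is the supremum of $|G|$ over matched triples with $f\in\mathcal F_B$. A statistic has **unit size** if $\mathbb E|\ell|\le1$ for all inputs and all $f\in\mathcal F_B$.

Our example depends only on the first coordinate:
$$f^\circ(y)=\varepsilon\log\big(2-\cos(y^{(1)}/\sqrt\varepsilon)\big).$$

**Theorem 3.4 (A common blind direction).** *There are densities $p_0^\circ$ and $p_1^t$, $t\in[0,1]$, such that $(f^\circ,p_0^\circ,p_1^0)$ is matched,*
$$\tfrac12\le p_1^t/p_1^0\le\tfrac32,\qquad\mathrm{TV}(p_1^t,p_1^0)\ge t/150,$$
*and every statistic of order $n$ and budget $K$ satisfies the following.*

*(a) If its bias is zero, then $G(f^\circ;p_0^\circ,p_1^t)=0$ for all $t$.*

*(b) If it has unit size and bias at most $\delta\in(0,1]$, then for every $\alpha\in(0,1)$,*
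$$|G(f^\circ;p_0^\circ,p_1^t)|\le\delta+t\,C_\alpha^{\,n+K/\kappa}\,\delta^{1-\alpha},\tag{3}$$
*where $C_\alpha$ depends only on $\alpha$.*

At fixed order and budget, reducing the bias therefore reduces the signal in this direction almost in proportion. We now turn this into a tight bound.

**Definition 3.5.** A family of unit-size statistics of order $n$ and budget $K$ *resolves error $\eta$ with margin $\gamma$* if all members have bias at most $\gamma/2$, and every triple with $f\in\mathcal F_B$ and $\mathrm{TV}(p_1,p_1^f)\ge\eta$ gives $|G|\ge\gamma$ for some member.

The family may be infinite, for instance all directional derivatives of an objective. The definition asks that the expected update be larger at a wrong potential than it can be at a correct one.

**Theorem 3.6 (Matching bounds).** *Let $\eta\in(0,1/2)$.*

*(a) Truncated rejection sampling resolves error $\eta$ with margin $2\eta/3$, order one and budget $\lceil\kappa\log(3/\eta)\rceil$.*

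*(b) For every $A\ge2$ there is $c_A>0$, depending only on $A$, such that resolving error $\eta$ with a margin $\gamma\ge\eta^A$ requires*
$$n+K/\kappa\ge c_A\log(1/\eta).$$

*For fixed $n$ and $A$, the least budget is therefore $\Theta(e^{B/\varepsilon}\log(1/\eta))$ as $\eta\to0$, uniformly in $D$, $\varepsilon$ and $B$.*

**Comparison with VarEOT.** Consider the derivatives of $\mathcal L$ in $f$ and of $\mathcal L/\varepsilon$ in $\xi$, along directions bounded by one. Each needs a single query of $f$, and all vanish at the optimum. They satisfy $\mathbb E|\ell|\le1+\kappa$ on the range $\xi\ge\log Z(0,\cdot)$, which contains the normalizers of all $f\in\mathcal F_B$.

Put $\tilde\pi=Z(f,x)e^{-\xi(x)}\pi^f$, with marginals $\tilde\pi_0$ and $\tilde\pi_1$. The largest derivatives of the two kinds are $\|p_1-\tilde\pi_1\|_1$ and $\|p_0-\tilde\pi_0\|_1=\|\pi^f-\tilde\pi\|_1$. Their sum is at least $2\,\mathrm{TV}(p_1,p_1^f)$ for every $\xi$. After rescaling to unit size, one query therefore gives zero bias and margin $\eta/(1+\kappa)$.

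**Summary.** Under the assumptions of the respective theorems:

| Auxiliary variable | Queries per term | Outcome |
|---|---|---|
| Function $\xi$ (VarEOT) | $2$ for the loss, $1$ for its derivatives | Exact |
| Finitely many scalars | Any fixed number | Not exact |
| None | Any fixed number | Not exact |
| None | $\Theta(e^{B/\varepsilon}\log(1/\eta))$, optimal | Resolves error $\eta$ |

**Relation to prior work.** Rainforth et al. (2016) show that a class of general-purpose nested Monte Carlo schemes must be biased. Lin et al. (2025) show that sampled softmax estimators must be biased. These results concern estimating a prescribed quantity, so they leave room for another objective with the same maximizer. The paired-data example in §2.3 is such an objective. Our theorems exclude this possibility for unpaired data.

## 4. Related Work

**Normalizer-free estimation.** Score matching belongs to the proper local scoring rules studied by Parry et al. (2012). Noise-contrastive estimation learns one normalizing constant (Gutmann & Hyvärinen, 2012). In our problem the model density $p_1^f$ is a mixture with a different normalizer in each component.

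**Learned normalizing functions.** Barthelmé & Chopin (2015) learn a normalizing function for conditional models, and observe that replacing it with a constant biases their estimator. The tangent bound behind (1) also appears in Poole et al. (2019). Belomestny et al. (2026) learn a single Schrödinger potential by inserting a normalizer computed from the whole sample, so the order and budget of their loss grow with the data.

**Techniques.** We use the classical fact that a decision tree of depth $K$ computes a polynomial of degree at most $K$ (Nisan & Szegedy, 1994). Evaluating a coin-tossing algorithm at a complex success probability is an idea from the theory of Bernoulli factories (Nacu & Peres, 2005). Lemma A.7 is a version of the two-constants theorem (Ransford, 1995). The study of complex zeros of partition functions goes back to Yang & Lee (1952).

## 5. An Analytic Illustration

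On an unbounded target space, nontrivial unbiased statistics exist. Take $Y=\mathbb R$, measure length in units of $\sqrt\varepsilon$, and put $u(y)=e^{f(y)/\varepsilon-y^2/2}$. A change of variables shows that every matched triple satisfies
$$\mathbb E_{p_1}\big[u(y+c)/u(y)\big]=\mathbb E_{p_0}e^{-cx},\qquad c\in\mathbb R.$$
These are infinitely many two-query equations without a normalizer.

For $f^\circ$, the partition function is $2-e^{-1/2}\cos x$. It vanishes at $x=i\tau$, where $\cosh\tau=2\sqrt e$. Consequently $\int u(y+c)\cos(\tau y)dy=0$ for every $c$, and adding a multiple of $u(y)\cos(\tau y)$ to $p_1$ changes none of the equations. Theorem 3.4(a) says that every other unbiased statistic misses this perturbation too.

## 6. Discussion

**Potential impact.** The results give a reason for the second network of VarEOT that does not depend on the particular variational bound. They also show that, in the sense of Theorem 3.6, no normalizer-free rule improves on simulation by more than a constant factor.

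**Limitations.** The bounds concern black-box access to all smooth potentials. They do not cover explicit parametric families such as that of Korotin et al. (2024), or chains that persist between updates. The budget is a worst-case count per term, not total training time. Untruncated rejection sampling is exact with at most $\kappa$ queries on average, and the smaller margin of VarEOT may require more averaging. Theorem 3.3 leaves open $D=1$ and non-analytic objectives, and it does not quantify the error attainable with $m$ parameters.

## References

- Barthelmé, S. and Chopin, N. The Poisson transform for unnormalised statistical models. *Statistics and Computing*, 2015.
- Belomestny, D., Naumov, A., Puchkin, N., and Suchkov, D. Schrödinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.
- Dyachenko, R., Gushchin, N., Sokolov, K., Mokrov, P., Burnaev, E., and Korotin, A. Variational entropic optimal transport. *ICML*, 2026. arXiv:2602.02241.
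- Gutmann, M. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.
- Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- Korotin, A., Gushchin, N., and Burnaev, E. Light Schrödinger bridge. *ICLR*, 2024.
- Lin, L.-C., Liu, Y., and Lin, C.-J. Sampled estimators for softmax must be biased. 2025.
- Ma, Z. and Collins, M. Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*, 2018.
- Mokrov, P., Korotin, A., Kolesov, A., Gushchin, N., and Burnaev, E. Energy-guided entropic neural optimal transport. *ICLR*, 2024.
- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
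- Parry, M., Dawid, A. P., and Lauritzen, S. Proper local scoring rules. *Annals of Statistics*, 2012.
- Poole, B., Ozair, S., van den Oord, A., Alemi, A., and Tucker, G. On variational bounds of mutual information. *ICML*, 2019.
- Rainforth, T., Cornish, R., Yang, H., and Wood, F. On the pitfalls of nested Monte Carlo. arXiv:1612.00951, 2016.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- Yang, C. N. and Lee, T. D. Statistical theory of equations of state and phase transitions. I. *Physical Review*, 1952.

## A. Proofs

Divide lengths by $\sqrt\varepsilon$ and potentials by $\varepsilon$. The regularization becomes one and the cube becomes $[-R,R]^D$, with $R=\varepsilon^{-1/2}$. We index potentials by $v=e^f$ and write $\mathcal V$ for the set of such functions. Let $\mathcal D$ be the set of smooth positive functions on $X$.

Let $\varphi$ be the standard Gaussian density, extended to an entire function on $\mathbb C^D$. For bounded $u$ and integrable $a$, set
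$$Z_u(x)=\int_Y\varphi(x-y)u(y)dy,\qquad W_a(y)=\int_X\varphi(x-y)a(x)dx,$$
$$P(u,a)=(Z_ua,\;uW_a).$$
The function $Z_u$ is entire. Call $q=(q_0,q_1)\in L^1(X)\times L^1(Y)$ *balanced* if $\int q_0=\int q_1$. Every $P(u,a)$ is balanced. For $v\in\mathcal V$ and nonzero $a\ge0$, dividing $P(v,a)$ by its mass gives a pair matched with $v$. We use (2) also for unnormalized, signed and complex densities.

**Definition A.1.** A map $F$ from $\mathcal V$ to a vector space is *$K$-local* if the following holds. Whenever $v\in\mathcal V$ and $h_1,\dots,h_L$ have pairwise disjoint closed supports with $v+h_i\in\mathcal V$, the function
$$\{0,1\}^L\ni\sigma\mapsto F(v_\sigma),\qquad v_\sigma=v+\textstyle\sum_i\sigma_ih_i,$$
is a polynomial of degree at most $K$. A map is *local* if it is $K$-local for some $K$.

Linear maps are local, and so are sums and products of local maps. For $L>K$, a $K$-local map satisfies
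$$\sum_\sigma(-1)^{|\sigma|}F(v_\sigma)=0.\tag{4}$$
A directional derivative of a $K$-local map is $K$-local, being a limit of difference quotients.

**Lemma A.2.** *The kernel of a statistic with budget $K$ is $K$-local.*

*Proof.* Fix the inputs and the internal randomness. The answer to a query depends on at most one bit $\sigma_i$. The output is therefore computed by a decision tree of depth $K$, and each leaf indicator has degree at most $K$. Take expectations. ∎

From here to the end of Section A.2, $Y$ is the cube. Let $\mathcal A$ be the algebra of finite sums of expressions $\int g_v\,d\mu^{\otimes i}d\nu^{\otimes j}$ with $i,j\ge0$, where $v\mapsto g_v$ is local and each $g_v$ is bounded and measurable. It is closed under the derivative $\partial_q$ in $(\mu,\nu)$ along any fixed $q$.

**Lemma A.3.** *For $G\in\mathcal A$, $v\in\mathcal V$ and $a\in\mathcal D$, there are bounded functions $b_0,b_1$ such that*
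$$\partial_qG(v;P(v,a))=\int b_1q_1-\int b_0q_0\quad\text{for all }q.$$
*For fixed $a$, the map $v\mapsto b_0$ is local. If the derivative vanishes along $q=P(v,e)$ for all $e\in C^\infty(X)$, then*
$$b_0=Z_{vb_1}/Z_v\quad\text{a.e. on }X.\tag{5}$$

*Proof.* Up to sign, each $b_i$ is a sum of terms obtained by integrating all arguments but one of a kernel against the components of $P(v,a)$. These components are linear in $v$, which gives locality. By Fubini's theorem, the derivative along $P(v,e)$ is $\int e\,(Z_{vb_1}-b_0Z_v)$. ∎

A *coordinate line* is a set $\{x+\zeta e_i:\zeta\in\mathbb C\}$, where $e_i$ is a standard basis vector and $x\in\mathbb R^D$ has zero $i$-th coordinate.

**Lemma A.4.** *Let $v\in\mathcal V$ and $b\in L^\infty(Y)$. Suppose that the restriction of $Z_{vb}/Z_v$ to every coordinate line has no poles. If $D\ge2$, allow finitely many exceptional lines. Then $b$ is constant almost everywhere.*

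*Proof.* On a coordinate line, integrating out the other coordinates writes the ratio as
$$Q(\zeta)=\frac{\int_{-R}^Re^{\zeta s}V_1(s)ds}{\int_{-R}^Re^{\zeta s}V(s)ds},$$
where $V$ is smooth and positive on $[-R,R]$ and $|V_1|\le\|b\|_\infty V$. Integrating by parts twice gives
$$\zeta\int_{-R}^Re^{\zeta s}V(s)ds=V(R)e^{R\zeta}-V(-R)e^{-R\zeta}+O\big(e^{R|\mathrm{Re}\,\zeta|}/|\zeta|\big).$$

Consider the centered square of half-side $(j+\frac12)\pi/R$, for a large integer $j$. On its horizontal sides the two main terms have the same argument. On its vertical sides one of them dominates. So on the boundary the denominator of $Q$ has modulus at least $c\,e^{R|\mathrm{Re}\,\zeta|}/|\zeta|$, and $Q=O(|\zeta|)$ there.

If $Q$ is entire, Cauchy's estimates show that it is affine. Since $|Q|\le\|b\|_\infty$ on the real axis, it is constant. Thus each partial derivative of $Z_{vb}/Z_v$ vanishes on a dense subset of $\mathbb R^D$, and the ratio is a constant $c'$. Then $Z_{v(b-c')}=0$. Gaussian convolution is injective, so $b=c'$ almost everywhere. ∎

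If (5) holds and $b_1$ is constant, then $b_0$ is the same constant. In that case $\partial_qG(v;P(v,a))=0$ for every balanced $q$.

### A.1. Proof of Theorem 3.1 and Corollary 3.2

Let $I_0$ consist of the $G\in\mathcal A$ with $G(v;P(v,a))=0$ on $\mathcal V\times\mathcal D$. By Lemma A.2 and homogeneity, the mean in the theorem belongs to $I_0$. We show that $\partial_qI_0\subset I_0$ for balanced $q$.

Fix $G\in I_0$ and $a\in\mathcal D$. Differentiating in $a$ gives (5) for every $v$. Denote the right side of (5) by $Q_v$, and choose $L$ larger than the locality degree of $b_0$.

Let $\zeta\in\mathbb C^D$ be a zero of $Z_v$ on a coordinate line. Choose a ball in $Y$, with center $y_*$, on which $\mathrm{Re}\,[\varphi(\zeta-y)/\varphi(\zeta-y_*)]>0$. Take nonzero smooth $h_1,\dots,h_L\ge0$ with disjoint supports in this ball. Then
$$Z_{v_\sigma}(\zeta)=\sum_i\sigma_iZ_{h_i}(\zeta)\neq0\qquad\text{for }\sigma\ne0.$$
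By (4), $\sum_\sigma(-1)^{|\sigma|}Q_{v_\sigma}=0$ on $X$. Clearing denominators extends this identity to $\mathbb C^D$, and hence to the line. All terms with $\sigma\ne0$ are holomorphic at $\zeta$, so the restriction of $Q_v$ has no pole there. Lemma A.4 now gives $\partial_qG\in I_0$.

By iteration, all derivatives of the polynomial $s\mapsto G(v;P(v,a)+sq)$ vanish at zero, so the polynomial is zero. Given $p_0$ and $p_1$, take $q=(p_0,p_1)-P(v,a)$ and $s=1$. This proves the theorem.

The argument used only the locality and boundedness of the kernel. It therefore applies to each directional derivative $\partial_hJ$ in $v$. All these derivatives vanish everywhere, and $\mathcal V$ is convex. This proves the corollary. ∎

### A.2. Proof of Theorem 3.3

Replacing $J(v,\lambda)$ with $J(e^cv,\lambda)$ and including $c$ in $\lambda$, we may assume that no additive constant is needed. We first choose the maximizing $\lambda$ analytically on an open set.

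**Lemma A.5 (Selection).** *Let $E$ be a separable Fréchet space. Let $\mathcal Z$ be the common zero set of a family of analytic real functions on an open subset of $E\times\mathbb R^m$. There are countably many analytic maps $\lambda^l$ from open subsets of $E$ to $\mathbb R^m$ with the following property. For every $(w,\lambda)\in\mathcal Z$, some $\lambda^l(w)$ is defined and is joined to $\lambda$ by a smooth path in the fiber of $\mathcal Z$ over $w$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. By the Lindelöf property we may assume that the family is countable.

Suppose that all $\lambda$-derivatives of all the functions vanish at $(w,\lambda)$. By analyticity, the fiber contains a ball around $\lambda$. Constant maps with rational values handle all such points.

Otherwise, some $\lambda$-derivative $F$ of one of the functions, possibly of order zero, satisfies $F=0$ and $\partial_{\lambda_i}F\neq0$ at $(w,\lambda)$. By strict monotonicity in $\lambda_i$, the set $\{F=0\}$ is locally a continuous graph $\lambda_i=\psi(w,\lambda')$ with $\lambda'\in\mathbb R^{m-1}$. The implicit function theorem on finite-dimensional subspaces and the formula for $d\psi$ show that $\psi$ is analytic.

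For each of the countably many pairs $(F,i)$, countably many such graphs cover $\{F=0,\ \partial_{\lambda_i}F\ne0\}$. On each graph, substitute $\psi$ into the family, apply the induction hypothesis, and lift the resulting maps and paths. ∎

Apply the lemma with $w=(v,a)\in\mathcal V\times\mathcal D$ to all first derivatives of $J$ in $v$ and $\lambda$, evaluated at $(v,\lambda;P(v,a))$. The value of $J$ is constant along smooth paths in a fiber. Hence the sets
$$\{(v,a):(v,\lambda^l(v,a))\text{ maximizes }J(\cdot,\cdot\,;P(v,a))\}$$
cover $\mathcal V\times\mathcal D$. Each is relatively closed in an open set. By Baire's theorem, one contains a nonempty open set $\mathcal U$. Denote the corresponding map by $\lambda^*$ and put
$$\Sigma=\{(v,\lambda^*(v,a);P(v,a)):(v,a)\in\mathcal U\}.$$

Define $\mathcal A'$ as $\mathcal A$, with kernels that are analytic in $(v,\lambda)$ and local in $v$ with a degree independent of $\lambda$. This algebra is closed under $\partial_q$, $\partial_{\lambda_l}$ and directional derivatives in $v$. Let $I\subset\mathcal A'$ be the ideal of elements vanishing on $\Sigma$. It contains all first derivatives of $J$ in $v$ and $\lambda$.

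**Lemma A.6.** *If $G$ and all $\partial_{\lambda_l}G$ belong to $I$, then $\partial_qG\in I$ for every balanced $q$.*

*Proof.* Differentiate $G(v,\lambda^*(v,a);P(v,a))=0$ in $a$. The contribution of $\lambda^*$ vanishes, so (5) holds at every point of $\Sigma$.

Fix $(v,a)\in\mathcal U$ and let $L$ exceed the locality degree of $b_0$. Let $N\subset\mathbb C^D$ be any finite set of poles of restrictions of $Z_{vb_1}/Z_v$ to coordinate lines. We show that $|N|\le m2^L$.

Take $L$ disjoint balls in $Y$. We choose $h_i$ successively, smooth and compactly supported in the $i$-th ball, so that
$$\partial_{h_i}\Big(\prod_{j\in S}\partial_{h_j}\Big)\lambda^*(v,a)=0\qquad\text{for all }S\subset\{1,\dots,i-1\}.\tag{6}$$
These are $m2^{i-1}$ real linear conditions on $h_i$. The functionals $h\mapsto Z_h(\zeta)$, $\zeta\in N$, are linearly independent over $\mathbb C$, because distinct exponentials are independent on a ball. So at most $m2^{i-1}$ of them vanish on the whole solution space of (6). A real vector space is not a finite union of proper subspaces. We can therefore choose $h_i$ so that $Z_{h_i}$ vanishes at no more than $m2^{i-1}$ points of $N$.

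Write (5) at $v_t=v+\sum_it_ih_i$ and $\lambda^*(v_t,a)$, and apply $\partial_{t_1}\cdots\partial_{t_L}$ at $t=0$. On the left, each chain-rule term involving a derivative of $\lambda^*$ vanishes by (6). The remaining term vanishes by (4), applied to the functions $t_ih_i$.

On the right, all $t$-derivatives of the numerator are entire, and the denominator is $Z_v+\sum_it_iZ_{h_i}$. After multiplication by $Z_v^{L+1}$ we obtain
$$(-1)^LL!\;Z_{vb_1}\prod_{i=1}^LZ_{h_i}+Z_v\cdot(\text{an entire function})=0$$
on $X$, and hence on $\mathbb C^D$. Thus $(Z_{vb_1}/Z_v)\prod_iZ_{h_i}$ is entire. Every point of $N$ is then a zero of some $Z_{h_i}$, which gives $|N|\le m2^L$.

There are therefore finitely many poles in total, and each lies on at most $D$ coordinate lines. Since $D\ge2$, Lemma A.4 applies. ∎

**Elimination of $\lambda$.** Let $r\le m$ be the largest dimension of $\{\nabla_\lambda G:G\in I\}$ at a point of $\Sigma$, attained over $(v_0,a_0)$. After reordering the coordinates, choose $G_1,\dots,G_r\in I$ such that $\Delta=\det(\partial_{\lambda_i}G_j)_{i,j\le r}$ is nonzero there. If $r=0$, put $\Delta=1$. For $\partial=\partial_q$ or $\partial=\partial_{\lambda_l}$, define
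$$T_\partial G=\det\begin{pmatrix}(\partial_{\lambda_i}G_j)_{j,i\le r}&(\partial G_j)_{j\le r}\\(\partial_{\lambda_i}G)_{i\le r}&\partial G\end{pmatrix}=\Delta\,\partial G+\sum_{j=1}^rC_j\,\partial G_j.$$
The cofactors $C_j\in\mathcal A'$ depend on $G$ but not on $\partial$.

For $G\in I$, put $\widehat G=\Delta G+\sum_jC_jG_j\in I$. On $\Sigma$ we have $\partial\widehat G=T_\partial G$. For $\partial=\partial_{\lambda_l}$ this determinant vanishes on $\Sigma$, by maximality of $r$. Lemma A.6 therefore applies to $\widehat G$ and gives
$$T_{\partial_q}I\subset I\qquad\text{for every balanced }q.\tag{7}$$

**Construction of the maximizers.** Fix $h\in C^\infty(Y)$. Put $v_t=v_0+th$, $q=P(h,a_0)$ and $T=T_{\partial_q}$. Set the last $m-r$ coordinates of $\lambda$ equal to those of $\lambda^*(v_t,a_0)$, and solve
$$G_j\big(v_t,\lambda;P(v_t,a_0)+sq\big)=0,\qquad j\le r,$$
for the first $r$ coordinates. The implicit function theorem gives an analytic solution $\lambda(t,s)$ on a small square around the origin. On this square $\Delta\ne0$, $(v_t,a_0)\in\mathcal U$ and $\lambda(t,0)=\lambda^*(v_t,a_0)$.

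Along this solution $dG_j/ds=0$. Adding multiples of the first $r$ columns of the determinant to the last one shows that $dG/ds=\Delta^{-1}TG$ for every $G\in\mathcal A'$. In particular,
$$\frac d{ds}\big(\Delta^{-2j}F\big)=\Delta^{-2j-2}\big(\Delta\,TF-2jF\,T\Delta\big).$$
By (7) and induction, the $j$-th derivative of any $G\in I$ is $\Delta^{-2j}$ times an element of $I$. It therefore vanishes at $s=0$. By analyticity, every $G\in I$ vanishes on the whole square.

Now put $s=-t$, so that $P(v_t,a_0)+sq=P(v_0,a_0)$. Then $(v_t,\lambda(t,-t))$ is a curve of stationary points of the single function $J(\cdot,\cdot\,;P(v_0,a_0))$. This function is constant along the curve, and the curve passes through a global maximizer at $t=0$. Normalizing $P(v_0,a_0)$ completes the proof. ∎

### A.3. Proof of Theorem 3.4

**Reduction to one dimension.** Restrict to potentials that depend on the first coordinate. In the other coordinates use a fixed pair of densities matched with the zero potential, and regard those coordinates of the inputs as internal randomness. The resulting one-dimensional statistic has the same order and budget, and no larger size or bias. So assume $D=1$. Recall that $R\ge3$.

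**The example.** Let $v^\circ=2-\cos y$ and $Z^\circ=Z_{v^\circ}$. Then $Z^\circ(i\tau)=e^{\tau^2/2}\psi(\tau)$, where
$$\psi(\tau)=\int_Yv^\circ(y)\varphi(y)\cos(\tau y)dy.$$
For $Y=\mathbb R$ we have $\psi(\tau)=e^{-\tau^2/2}(2-e^{-1/2}\cosh\tau)$, so $\psi(5/2)<-0.07$. Restricting the integral to $[-R,R]$ changes it by at most $3\,\mathbb P(|z|>3)<0.01$. Since $\psi(0)>0$, in both cases we can fix $\tau\in(0,5/2)$ with $Z^\circ(i\tau)=0$.

Let $a^\circ$ be the uniform density on $[-1,1]$. Put $W^\circ=W_{a^\circ}$ and $M_0=\int Z^\circ a^\circ\in[\frac12,3]$, and define
$$p_0^\circ=\frac{Z^\circ a^\circ}{M_0},\qquad p_1^t(y)=\frac{v^\circ(y)}{M_0}\Big(W^\circ(y)+\frac t4\varphi(y)\cos\tau y\Big).$$
The perturbation has zero mass because $\psi(\tau)=0$. By symmetry, $W^\circ\ge e^{-1/2}\varphi$, which gives the bounds on $p_1^t/p_1^0$. Also,
$$\mathrm{TV}(p_1^t,p_1^0)\ge\frac t{24}\cos(1)\,\mathbb P(|z|\le0.4)\ge\frac t{150}.$$

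For complex $x$, put $w_x(y)=\frac12[\varphi(y-x)+\varphi(y+x)]$, so that $w_{i\tau}(y)=e^{\tau^2/2}\varphi(y)\cos\tau y$. For real $x\in[-1,1]$ and $\iota\in(0,1)$, let $\rho_\iota$ be the equal mixture of the uniform densities on the intervals of radius $\iota$ around $x$ and $-x$. As $\iota\to0$,
$$W_{\rho_\iota}\to w_x,\qquad\|Z\rho_\iota-Z(x)\rho_\iota\|_1\to0\tag{8}$$
for every even continuous function $Z$. The first limit holds in $L^1$ with any exponential weight.

**Proof of (a).** Let $L=K+2n$. Choose nonzero even smooth functions $0\le h_1,\dots,h_L\le1$ with disjoint supports in $(-\frac12,\frac12)$. Put $v_\sigma=v^\circ+\sum_i\sigma_ih_i$, which takes values in $[1,\kappa]$, and $Z_\sigma=Z_{v_\sigma}$. For $t\ge0$, the function
$$F_\sigma(x)=G\big(v_\sigma;Z_\sigma a^\circ,\;v_\sigma(W^\circ+tw_x)\big)$$
is entire in $x$.

Fix real $x\in[-1,1]$. Since $G(v_\sigma;P(v_\sigma,a^\circ+t\rho_\iota))=0$, (8) gives
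$$o(1)=G\big(v_\sigma;Z_\sigma a^\circ+tZ_\sigma(x)\rho_\iota,\;v_\sigma(W^\circ+tw_x)\big)=F_\sigma(x)+Z_\sigma(x)S_\iota(\sigma).$$
The last equality is the expansion in the source argument. By Lemma A.2, $S_\iota$ is a polynomial of degree at most $K+2n-1<L$. Divide by $Z_\sigma(x)>0$, take the alternating sum, and let $\iota\to0$. This yields
$$\sum_\sigma(-1)^{|\sigma|}F_\sigma(x)/Z_\sigma(x)=0,$$
and the identity extends meromorphically to $\mathbb C$.

Since $\cos\tau y>0$ on the supports of the $h_i$, we have $Z_\sigma(i\tau)>0$ for $\sigma\ne0$. So $F_0/Z^\circ$ has no pole at $i\tau$, and $F_0(i\tau)=0$. Replacing $t$ with $te^{-\tau^2/2}/4$ and normalizing proves (a). ∎

For (b) we need a quantitative form of analytic continuation.

**Lemma A.7.** *For $b\ge2$ and $\alpha\in(0,1)$ there is $T>1$ with the following property. Let $H$ be entire with $|H(z)|\le e^{|z|^2}$, and put $\Omega_T=\{|z|\le T,\ |H(z)|\ge1/T\}$. Let $F$ be holomorphic on $\{H\ne0\}$. Suppose that $|F|\le M$ on $\Omega_T$ and $|F|\le M\delta$ on $[-1,1]\cap\Omega_T$, where $0<\delta\le1$. Then*
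$$|F(z)|\le M\delta^{1-\alpha}\qquad\text{whenever }|z|\le b\text{ and }|H(z)|\ge1/b.$$

*Proof.* Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, and let $g_b=\max_{|z|\le b}g$. Let $M_1$ be the maximum of $e^{|z|^2}$ on the ellipse $\{g\le2g_b/\alpha\}$. On this ellipse define
$$u=1-\frac\alpha2\,\frac g{g_b}-\frac\alpha2\,\frac{\log(M_1/|H|)}{\log(bM_1)}\le1.$$
The set $\Omega=\{u>0\}$ is open, and $u=0$ on its boundary. Its closure lies in $\Omega_T$ for some $T$ depending only on $b$ and $\alpha$.

The function $\log(|F|/M)+u\log(1/\delta)$ is subharmonic on $\Omega\setminus[-1,1]$. It is nonpositive on $\partial\Omega$ and on $\Omega\cap[-1,1]$, hence throughout $\Omega$. At the points in the statement, $u\ge1-\alpha$. ∎

**Proof of (b).** Put $d=n+K/\kappa\ge1$. Below, constants depend only on their subscripts and may change from line to line.

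*Random spikes.* Split $[-3,3]$ into $L$ equal cells. Let $\chi_i$ be a smooth symmetric bump compactly supported inside cell $i$, with values in $[0,1]$ and average $1/2$ over the cell. Take all the bumps to be translates of one another. The function $H=Z_{\sum_i\chi_i}$ is even, satisfies $|H(z)|\le e^{|z|^2/2}$, and is at least $3\varphi(4)$ on $[-1,1]$. As $L\to\infty$, uniformly in $\tau\le5/2$,
$$e^{-\tau^2/2}H(i\tau)\to\tfrac12\int_{-3}^3\varphi(y)\cos(\tau y)dy\ge\tfrac12\big(e^{-25/8}-0.003\big)>0.02.$$
Fix $L\ge\max(4n\kappa,\kappa/\delta^2)$ so large that $H(i\tau)\ge0.01$. Define
$$v_\sigma=v^\circ+\frac\kappa2\sum_i\sigma_i\chi_i,\qquad U=\frac{\kappa|\sigma|}L,\qquad\|\omega\|_*=\|\omega\|_1+\|\omega\|_\infty.$$
Then $1\le v_\sigma\le\kappa$. Moreover, $Z_{v_\sigma}\le3(1+U)$ on the real line, and $\int v_\sigma|\omega|\le3(1+U)\|\omega\|_*$. If the $\sigma_i$ are independent Bernoulli variables with mean $\vartheta$, then for $0\le j\le4n$,
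$$\mathbb E(1+U)^j\le\big(1+\vartheta(e^{j\kappa/L}-1)\big)^L\le e^{2j\kappa\vartheta}.\tag{9}$$

*Growth at complex spike densities.* For $s\in\mathbb C$, put $\theta=2s/\kappa$ and
$$\Phi(s;\mu,\omega)=\sum_\sigma\theta^{|\sigma|}(1-\theta)^{L-|\sigma|}\,G(v_\sigma;\mu,v_\sigma\omega).$$
Fix the inputs and the internal randomness. The quantity $\ell\prod_jv_\sigma(y_j)$ is computed by a decision tree of depth at most $K+n$. A leaf that fixes $j$ ones and $k$ zeros has total weight $\theta^j(1-\theta)^k$. With $\vartheta=|\theta|/(|\theta|+|1-\theta|)\le|\theta|$, the modulus of this weight is at most
$$(1+2|\theta|)^{K+n}\,\vartheta^j(1-\vartheta)^k.$$
Sum over the leaves, average over the internal randomness, and integrate over the inputs. Unit size and (9) give
$$|\Phi(s;\mu,\omega)|\le\big(3\|\mu\|_1\|\omega\|_*\big)^n\,e^{8d|s|}.\tag{10}$$
This is the step that replaces $K$ with $K/\kappa$.

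*Smallness at real parameters.* Let $s,t\in[0,1]$, $x\in[-1,1]$ and $a=a^\circ+t\rho_\iota$. Draw the $\sigma_i$ independently with mean $\theta$. At each real point, $Z_{v_\sigma}$ has mean $\bar Z_s=Z^\circ+sH\le4$ and variance at most
$$L\theta(\kappa/2)^2(3/L)^2\le5\kappa/L\le5\delta^2.$$
By homogeneity, $|G(v_\sigma;P(v_\sigma,a))|\le\delta\,(6(1+U))^{2n}$. Replacing the source $Z_{v_\sigma}a$ with $\bar Z_sa$ changes $G$ by at most
$$n\,(8(1+U))^{2n-1}\,\|(Z_{v_\sigma}-\bar Z_s)a\|_1.$$
By Cauchy–Schwarz and (9), both bounds have expectation at most $C^n\delta$.

Now apply (8), which holds uniformly in $s\in[0,1]$. For a small enough fixed $\iota$, the polynomial
$$\Psi(s)=\Phi\big(s;\ \bar Z_sa^\circ+t\bar Z_s(x)\rho_\iota,\ W^\circ+tw_x\big)$$
satisfies $|\Psi|\le C^n\delta$ on $[0,1]$. By (10), it also satisfies $|\Psi|\le C_T^d$ on $|s|\le T$, for every $T$.

*Continuation in $s$.* Put $s(x)=-Z^\circ(x)/H(x)$. It is bounded by an absolute constant on $[-1,1]$. Since $\bar Z_{s(x)}(x)=0$, the term containing $\rho_\iota$ disappears from $\Psi(s(x))$, which equals
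$$F(x,t)=\Phi\big(s(x);\ \bar Z_{s(x)}a^\circ,\ W^\circ+tw_x\big).$$
Apply Lemma A.7 in the variable $2s-1$, with the constant function $1$ in place of $H$. It gives $|F(x,t)|\le C_\alpha^d\delta^{1-\alpha}$ for $x\in[-1,1]$ and $t\in[0,1]$.

*Continuation in $x$.* The formula for $F$ is holomorphic in $x$ on $\{H\ne0\}$ and polynomial in $t$. We have $|Z^\circ(x)|\le3e^{|x|^2/2}$ and $\|w_x\|_*\le2e^{|x|^2/2}$. Hence (10) bounds $|F|$ by $C_T^d$ for $x\in\Omega_T$ and complex $|t|\le T$. Lemma A.7 with $b=100$ gives
$$|F(i\tau,t)|\le C_\alpha^d\,\delta^{(1-\alpha)^2},\qquad t\in[0,1].$$
Since $s(i\tau)=0$, only $\sigma=0$ contributes at this point:
$$F(i\tau,t)=G\big(v^\circ;Z^\circ a^\circ,\;v^\circ(W^\circ+tw_{i\tau})\big).$$

*Continuation in $t$.* A third application of Lemma A.7, in the variable $2t-1$, bounds $|F(i\tau,t)|$ by $C_\alpha^d\delta^{(1-\alpha)^3}$ on the complex unit disc. The Schwarz lemma then gives
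$$|F(i\tau,t)-F(i\tau,0)|\le2|t|\,C_\alpha^d\,\delta^{(1-\alpha)^3}.$$
Finally,
$$G(f^\circ;p_0^\circ,p_1^t)=M_0^{-2n}F\big(i\tau,te^{-\tau^2/2}/4\big),$$
and its value at $t=0$ has modulus at most $\delta$. Running the argument with $\alpha/3$ in place of $\alpha$ proves (3). ∎

### A.4. Proof of Theorem 3.6

(a) Given $x$, propose points $y'$ from $\mathcal N(x,I)$ conditioned on $Y$. Accept each with probability $v(y')/\kappa\in[1/\kappa,1]$. Let $\hat y$ be the first accepted point among $K$ proposals, or the last proposal if none is accepted.

An accepted point has law $\pi^f(\cdot\mid x)$, and the failure probability is at most $e^{-K/\kappa}\le\eta/3$. So for $x\sim p_0$, the law of $\hat y$ is within total variation $\eta/3$ of $p_1^f$.

For each Borel set $S$, consider the output $\mathbf 1_S(y_1)-\mathbf 1_S(\hat y)$. These statistics have unit size and bias at most $\eta/3$. If $\mathrm{TV}(p_1,p_1^f)\ge\eta$, the set $S=\{p_1>p_1^f\}$ gives a mean of at least $2\eta/3$.

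(b) Since $d=n+K/\kappa\ge1$, it suffices to treat $\eta\le300^{-4}$. With $t=150\eta$, the triple $(f^\circ,p_0^\circ,p_1^t)$ has marginal error at least $\eta$. Some member of the family therefore has $|G|\ge\gamma$ on it, and in particular $\gamma\le1$.

Apply (3) to this member with $\delta=\gamma/2$ and $\alpha=1/(2A)$:
$$\gamma/2\le150\,\eta\,C_\alpha^d\,(\gamma/2)^{1-\alpha}.$$
Since $\gamma\ge\eta^A$, this gives $C_\alpha^d\ge\eta^{-1/2}/300\ge\eta^{-1/4}$. Taking logarithms completes the proof. ∎
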